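# A dichotomy for logical settings of concept-learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning from satisfiability and learning from entailment, with or without background knowledge, are classified for every choice of finite constraint languages for hypotheses, examples and background theories. Exactly one of two cases occurs. In the first, every conflict between a hypothesis and an example has an interpolant on a bounded number of variables, and the task reduces to learning a monomial from interpretations. In the second, every such reduction needs exponentially many attributes, and the task is as hard as learning arbitrary Boolean formulae. It is decidable which case holds. The classification extends to function-free first order clauses.

Keywords: inductive logic programming, computational learning theory, learning from satisfiability, interpolation, polymorphisms.

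## 1 Introduction

The logical formalizations of concept-learning were arranged in a hierarchy by [De Raedt, 1997]. Learning from interpretations [Valiant, 1984; De Raedt and Džeroski, 1994] is at the bottom. Above it come learning from entailment [Frazier and Pitt, 1993], entailment relative to a background theory, and learning from satisfiability, where examples are themselves theories.

Three questions arise from this hierarchy. Firstly, De Raedt asked which classes are still learnable from satisfiability, and by which algorithms. Secondly, his separating example, 3-CNF, has an NP-hard coverage test. It therefore does not tell us when richer examples or background knowledge make *learning* hard while *reasoning* stays easy. Thirdly, one would like to know whether the richer settings contain any tractable task that is beyond the reach of attribute-value learning.

This paper answers these questions for all finite languages over finite domains, and in particular for clauses of bounded length. The languages of hypotheses, examples and background theories are chosen independently. We prove that, when coverage is tractable and Boolean formulae are hard to learn, the following are equivalent:

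- the task is PAC-learnable in polynomial time, with any representation of the output;
- there is a constant $k$ such that, whenever $B\wedge H\wedge e$ is unsatisfiable, some formula $\varphi$ on at most $k$ variables satisfies $B\wedge H\models\varphi$ and $B\wedge e\models\neg\varphi$;
- the task reduces to learning a monomial over polynomially many attributes;
- the three languages satisfy a decidable algebraic condition, the existence of a *mixed chain*.

The last three statements are equivalent without any assumption. Thus one algorithm learns everything that is learnable in these settings.

The main step derives bounded interpolants from a mixed chain. It is a two-sided generalization of a theorem of [Barto and Bulín, 2017], which in turn generalizes the near-unanimity theorem of [Barto, 2013]. In our terms, those results apply when a refutation needs only boundedly many constraints from one side. Here it may need arbitrarily many from the hypothesis, the example and the background theory at once.

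Section 2 fixes the logical notions. Section 3 proves the structural dichotomy, and section 4 derives its consequences for PAC-learning. Section 5 discusses related work, and section 6 concludes.

## 2 Logic

A ***language*** is a finite set of nonempty relations over a finite domain $D$. For a language $\Gamma$, a ***$\Gamma$-theory*** is a conjunction of constraints $R(v_1,\dots,v_r)$ with $R\in\Gamma$. Variables may be repeated. A ***model*** is an assignment that satisfies all the constraints.

Clausal logic is the case $D=\{0,1\}$. The ***shape*** of a clause records how many positive and negative literals it has, and each shape is a relation. One may also give every propositional atom one of finitely many ***types***, and let shapes record the type of each literal. Then $D$ consists of pairs (type, truth value). Types can express, for instance, that examples mention only observable predicates.

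Operations are applied to tuples coordinatewise. An operation ***preserves*** $R$ if it maps tuples of $R$ to a tuple of $R$. A ***polymorphism*** of a language preserves all its relations. An operation $f$ is ***idempotent*** if $f(a,\dots,a)=a$ for all $a$.

Choose a unary polymorphism whose image $A$ is as small as possible, and restrict all relations to $A$. The result is called the ***core***. A theory is satisfiable over $D$ if and only if it is satisfiable over $A$. Every unary polymorphism of the core is a permutation, and its inverse, being one of its powers, is again a polymorphism.

## 3 Concept-learning

### 3.1 Concept-learning in logic

**Definition 1** *(bias) A bias is a triple $(\Gamma,\Delta,\Sigma)$ of languages over one domain. Hypotheses $H$ are $\Gamma$-theories, examples $e$ are $\Delta$-theories, and background theories $B$ are $\Sigma$-theories. $H$ covers $e$ relative to $B$ if $B\wedge H\wedge e$ is satisfiable.*

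**Example 1** *With $\Sigma=\emptyset$ this is learning from satisfiability. If $\Delta$ consists of the unit clauses, examples are partial interpretations. Since $B\wedge H\models c$ exactly when $\neg c$ is not covered, this is learning from entailment with the labels exchanged. For nonempty $\Sigma$ it is intensional inductive logic programming.*

**Definition 2** *(interpolation width) A bias has width at most $k$ if, whenever $B\wedge H\wedge e$ is unsatisfiable, there is a set $X$ of at most $k$ variables on which no model of $B\wedge H$ agrees with a model of $B\wedge e$.*

The projection of $B\wedge H$ onto $X$ is then the interpolant $\varphi$ of the introduction.

The condition on $X$ says that a certain theory is unsatisfiable, namely $B\wedge H$ together with a copy of $B\wedge e$ that shares only $X$ with it. So neither coverage nor width changes on passing to the core. From now on, $A$ is the core of $\Gamma\cup\Delta\cup\Sigma$, models take values in $A$, and polymorphisms are those of this core.

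**Definition 3** *(mixed chain) A ternary polymorphism $d$ is $\Gamma$-tolerant if $d(s,u,t)\in R$ for all $R\in\Gamma$, all $s,t\in R$, and every tuple $u$ over $A$ of the same length. $\Delta$-tolerance is defined likewise. A mixed chain is a sequence $d_1,\dots,d_\ell$ of ternary polymorphisms, each $\Gamma$-tolerant or $\Delta$-tolerant, such that*

$$d_1(x,x,y)=x,\qquad d_i(x,y,y)=d_{i+1}(x,x,y)\quad(i<\ell),\qquad d_\ell(x,y,y)=y.\tag{1}$$

These identities force every $d_i$ to be idempotent.

**Example 2** *Take two types of atoms, written $p$ and $q$, and no background theory. Hypotheses have clauses $p\leftarrow p'$ and $q\leftarrow p$. Examples have clauses $p\leftarrow$, $q\leftarrow q'$ and $\leftarrow q$. A refutation starts at a fact $p$ of $e$, runs through $H$ to some $q$, and continues through $e$. Both parts can be arbitrarily long, yet $q\leftarrow p$ is an interpolant.*

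*A chain for this bias must use both kinds of tolerance. Indeed, an operation tolerant for $p\leftarrow p'$ ignores its middle argument on values of that type, so such operations alone cannot satisfy (1). The same holds for $q\leftarrow q'$.*

**Definition 4** *(encoding connectivity) A bias encodes connectivity if the following holds for every graph $G$ with two marked vertices $\sigma\ne\tau$. There are a background theory $B_G$ and, for all sets $\alpha,\beta$ of edges of $G$, hypotheses $H_\alpha$ and examples $e_\beta$, such that*

$$H_\alpha\text{ covers }e_\beta\text{ relative to }B_G\iff\alpha\cup\beta\text{ does not connect }\sigma\text{ to }\tau .$$

*These theories must use a common set of $O(|G|)$ variables and be computable in polynomial time.*

### 3.2 Biases with a mixed chain

In Properties 1–4, $A$ is any finite set with operations $d_1,\dots,d_\ell$ that satisfy (1). A relation is ***invariant*** if all $d_i$ preserve it. The ***halo*** of an invariant relation $T$ is

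$$T^\circ=\{u\mid d_i(s,u,t)\in T\text{ for all }i\text{ and all }s,t\in T\}.$$

Clearly $T\subseteq T^\circ$. Binary relations are viewed as directed graphs. A relation $T\subseteq C^m$ is ***subdirect*** on $C$ if each of its coordinates takes all values in $C$.

Properties 1–3 are versions of known facts about absorption (see section 5). We prove them in the form that we need.

**Property 1** *Let $T$ be defined from invariant relations $T_j$ by conjunction and existential quantification. Then $T$ is invariant, and the same formula with each $T_j$ replaced by $T_j^\circ$ defines a subset of $T^\circ$.*

**Proof:** Apply $d_i$ to the three tuples together with their witnesses for the quantified variables. $\Box$

**Property 2** *Let $E$ be an invariant binary relation.*

1. *Let $a$ and $b$ lie on $E$-cycles whose lengths divide $p$. If there is an $E^\circ$-walk of length $h$ from $a$ to $b$, then there is an $E$-walk from $a$ to $b$ whose length is congruent to $h$ modulo $p$.*
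2. *Suppose that each element of $U$ has an $E$-predecessor in $U$, each element of $W$ has an $E$-successor in $W$, and $E^\circ$ meets $U\times W$. Then there is an $E$-walk from $U$ to $W$.*

**Proof:** 1) Take $p$-periodic $E$-walks $(a_j)$ and $(b_j)$ with $a_0=a$ and $b_h=b$. Let $c_0,\dots,c_h$ be the given walk, and put $c_j=b_j$ for $j>h$. Let $N\ge h$ be a multiple of $p$. For $0\le j\le N$, the elements $d_i(a_j,c_j,b_j)$ form an $E$-walk from $d_i(a,a,b_0)$ to $d_i(a,b_0,b_0)$. By (1), these walks join into one of length $\ell N$ from $a$ to $b_0$. Continue along $b_0,\dots,b_h$.

2) Extend the given pair backwards inside $U$ and forwards inside $W$ until both ends lie on cycles, and apply 1). $\Box$

**Property 3** *Let $C\ne\emptyset$ be invariant, and let $T\subseteq C^m$ be invariant and subdirect on $C$. If $T^\circ$ contains all constant tuples over $C$, then $T$ contains a constant tuple.*

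**Proof:** We use induction on $|C|$ and then on $m$. The case $m=1$ is trivial. We may assume $A=C$. Call a relation *good* if it is invariant and its halo contains all constant tuples. By Property 1, relations defined from good relations are good.

*Step 1: a good binary relation $E$ with a cycle has a loop.* Let $K$ be a minimal invariant set containing a cycle, and restrict $E$ to $K$. Let $a$ lie on a cycle of length $p$. As $(a,a)\in E^\circ$, Property 2 gives a closed walk at $a$ of length $1$ modulo $p$. So there are closed walks at $a$ of every large length.

Hence, for large $N$, the strong component of $a$ consists of the elements that have walks of length $N$ both from and to $a$. This set is invariant, because $\{a\}$ is, and so it equals $K$. Thus the set $K_j$ of ends of walks of length $j$ from $a$ equals $K$ for all large $j$.

If $K\neq\{a\}$, take the largest $j$ with $K_j\ne K$. Every element of $K$ has a predecessor in $K_j$. So the invariant set $K_j$ contains a cycle, contrary to minimality. Therefore $K=\{a\}$, and $a$ has a loop.

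*Step 2: suppose that $\emptyset$ and $C$ are the only good subsets of $C$.* The projection of $T$ onto its first two coordinates is subdirect, so it has a cycle and hence a loop. Identifying these two coordinates gives a nonempty good relation of arity $m-1$. Its unary projections are good and nonempty, so it is subdirect. Induction on $m$ finishes this case.

*Step 3: suppose that there are nonempty proper good subsets.* Let $G$ be a good subdirect relation of arity at least two. Regard one coordinate as the output and the others as inputs. Write $G[W]$ for the set of outputs that are possible when all inputs lie in $W$.

For nonempty proper good sets, write $W\Rightarrow W'$ if $W'=G[W]$ for some such $G$. This is a preorder, since feeding the outputs of disjoint copies of good subdirect relations into the inputs of another gives a good subdirect relation. Let $\mathcal B$ be a terminal strong component of this preorder. The same composition shows:

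(∗) If each input of a good subdirect relation is left free or restricted to some member of $\mathcal B$, then the set of outputs is $\emptyset$, $C$, or a member of $\mathcal B$.

Step 4 will show that any two members of $\mathcal B$ intersect. By (∗) for the relation $\{(c,c,c)\mid c\in C\}$, the family $\mathcal B$ is then closed under intersection. So it has a least member $W$.

Order the coordinates of $T$ in any way. If the first $j-1$ coordinates can lie in $W$, then by (∗) the $j$-th can at the same time take any value in $W$. Hence $T\cap W^m$ is subdirect on $W$, and induction on $|C|$ finishes the proof.

*Step 4: any two members of $\mathcal B$ intersect.* Suppose that $W\in\mathcal B$ is disjoint from another member. Take a closed walk $W=W_0\Rightarrow\dots\Rightarrow W_h=W$ through all of $\mathcal B$. Compose the relations that witness it into a tree-shaped formula, with the leaves at level $0$ and the root at level $h$. When the leaves range over $W$, the subtree below a variable of level $j$ allows it exactly the values in $W_j$.

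Let $G(c_1,\dots,c_g,c)$ be the relation defined on the leaves and the root. It is good and subdirect, and $G[W]=W$. For $1\le i\le g$, define the good relation

$$E_i=\{(c_i,c)\mid (c_1,\dots,c_g,c)\in G,\ c_1,\dots,c_{i-1}\in W\}.$$

These relations have three properties.

(a) Each element of $W$ has an $E_i$-predecessor in $W$. This follows from $G[W]=W$.

(b) Each element $c$ of each $W_j$ has an $E_i^\circ$-predecessor in $W$. To see this, take the ancestor of leaf $i$ at level $j$. Satisfy its subtree with the value $c$ at the top and leaves in $W$, and give all other variables the value $c$. All other constraints then hold in their halos, and $W^\circ=C$. Now apply Property 1.

(c) If $U\in\mathcal B$ is disjoint from $W$, then for some $i$ the set of $E_i$-predecessors of $U$ is in $\mathcal B$ and is disjoint from $W$. To see this, take the largest $i$ such that some tuple of $G$ has $c\in U$ and $c_1,\dots,c_{i-1}\in W$. It exists by subdirectness, and $i\le g$ because $G[W]=W$. The possible values of $c_i$ form a nonempty set disjoint from $W$. This set lies in $\mathcal B$ by (∗).

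Iterate (c) until a set repeats. We obtain $U\in\mathcal B$, disjoint from $W$, and a nonempty composition $E$ of relations $E_i$, such that $U$ is exactly the set of $E$-predecessors of $U$.

By (a), each element of $W$ has an $E$-predecessor in $W$. Using (b) for one factor of $E$ and constant pairs for the others, we see that $E^\circ$ meets $W\times U$. Property 2 gives an $E$-walk from $W$ to $U$. But $U$ is closed under predecessors and disjoint from $W$, a contradiction. $\Box$

We come to the central statement. Given $P,Q\subseteq A^V$, call a partial assignment ***common*** if it extends both to a member of $P$ and to a member of $Q$.

**Property 4** *Let $a=|A|\ge2$ and let $V$ be finite. Let $P,Q\subseteq A^V$ be invariant, and suppose that for each $i$*

$$d_i(P,Q,P)\subseteq P\quad\text{or}\quad d_i(Q,P,Q)\subseteq Q .$$

*If every set of at most $a^{2\cdot3^a}$ variables has a common assignment, then there is one assignment on $V$ all of whose restrictions to at most two variables are common.*

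**Proof:** Let $C_v$ and $C_{vw}$ be the invariant relations of common assignments to $v$ and to $(v,w)$. A *pattern* is a finite graph whose vertices are labelled by variables, possibly with repetitions. A *realization* gives each vertex labelled $v$ a value in $C_v$, in such a way that each edge labelled $(v,w)$ receives a pair in $C_{vw}$. We show that every pattern has a realization. The complete graph on $V$ then gives the result.

The assumption on the $d_i$ is used through the following claim.

(†) Let $T$ be the relation that the realizations of a pattern induce on a list $Y$ of its vertices. Then every common assignment to the labels of $Y$ induces a tuple of $T^\circ$.

Suppose that $d_i(P,Q,P)\subseteq P$; the other case is symmetric. Extend the common assignment to a member of $Q$, and let $u$ be the resulting assignment to the vertices. Let $f,g$ be realizations. On each vertex and edge, $d_i(f,u,g)$ lies in the projection of $P$ by assumption, and in that of $Q$ by invariance. So it is a realization, which proves (†).

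*Forests.* Suppose that $F$ is an unrealizable forest with as few vertices as possible. Then $F$ is a tree. Its degrees are at most $a$, since one branch suffices to exclude each value of a vertex.

Suppose that $F$ has a path $o_0,\dots,o_{2N}$, where $N=3^a$. Deleting the edges of this path leaves a subtree hanging from each $o_j$. For $1\le j\le N$, take the subpattern formed by the path $o_{2j-2},o_{2j-1},o_{2j}$ and its three hanging subtrees. Let $E_j$ be the relation that it induces on $(o_{2j-2},o_{2j})$. As $F$ is unrealizable, no sequence $c_0,\dots,c_N$ has $(c_{j-1},c_j)\in E_j$ for all $j$.

Let $U_j$ be the set of last elements of sequences that follow $E_1,\dots,E_j$. Let $W_j$ be the set of first elements of sequences that follow $E_{j+1},\dots,E_N$. Here $U_0=W_N=A$. The sets $U_j$ and $W_j$ are disjoint, and there are only $3^a$ pairs of disjoint subsets of $A$. So $(U_i,W_i)=(U_j,W_j)=(U,W)$ for some $i<j$.

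Let $E$ be the composition of $E_{i+1},\dots,E_j$. Then $U$ is exactly the set of $E$-successors of $U$, and $W$ is exactly the set of $E$-predecessors of $W$.

Now delete $o_{2j-1}$ with its hanging subtree, and join $o_{2j-2}$ to $o_{2j}$. This smaller tree has a realization. Its values $c_0,\dots,c_N$ at the even positions follow every relation other than $E_j$. Moreover $(c_{j-1},c_j)\in E_j^\circ$ by (†). Thus $(c_i,c_j)\in E^\circ\cap(U\times W)$. Property 2 gives an $E$-walk from $U$ to $W$, although no $E$-walk leaves $U$. Hence there is no such path.

It follows that $F$ has at most $1+a+\dots+a^{2N-1}<a^{2N}$ vertices. A common assignment to its labels then realizes it, a contradiction.

*Arbitrary patterns.* We use induction on the least number of vertices whose deletion leaves a forest. Let $Z\cup\{o\}$ be a smallest such set for the pattern $F$, where $o\notin Z$ has label $v$. Split $o$ into leaves $o_1,\dots,o_m$, one for each of its edges, and call the result $F'$. Then $F'-Z$ is a forest. Let $T\subseteq C_v^m$ be the relation that $F'$ induces on these leaves. We must find a constant tuple in $T$.

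Define decreasing invariant sets by

$$S_0=C_v,\qquad S_{j+1}=\bigcap_{i=1}^m\pi_i(T\cap S_j^m),$$

where $\pi_i$ is the $i$-th projection. To see that they are nonempty, we build rooted patterns $F_j$. Let $F_0$ be a single vertex labelled $v$. For $F_{j+1}$, take $m$ copies of $F'$. In each copy, attach a fresh copy of $F_j$ by its root to each of $o_1,\dots,o_m$. Then merge the vertices $o_i$ of the $i$-th copies into one root. Every realization of $F_j$ gives its root a value in $S_j$.

Deleting all copies of $Z$ from $F_j$ leaves a forest, because the pieces are forests glued at single vertices in the manner of a tree. So, after merging all copies of each vertex of $Z$, we get a pattern to which the induction hypothesis applies. Its realization yields one of $F_j$. Hence $S_j\neq\emptyset$.

The sets $S_j$ stabilize at some $C\ne\emptyset$, and $T\cap C^m$ is subdirect on $C$. By (†) and Property 1, its halo contains all constant tuples over $C$. Property 3 supplies the required constant tuple. $\Box$

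**Theorem 1** *A bias with a mixed chain has width at most $r\,a^{2\cdot3^a}$, where $r\ge1$ bounds the arities of its relations and $a=|A|^r$.*

**Proof:** If $|A|=1$, all theories are satisfiable. Otherwise, let $P$ and $Q$ be the sets of models of $B\wedge H$ and of $B\wedge e$, over the same variables $V$. A $\Gamma$-tolerant $d_i$ satisfies $d_i(P,Q,P)\subseteq P$: all three arguments satisfy $B$, and tolerance takes care of $H$. Likewise, a $\Delta$-tolerant $d_i$ satisfies $d_i(Q,P,Q)\subseteq Q$.

Suppose that every set of at most $r\,a^{2\cdot3^a}$ variables has a common assignment. Regard the members of $P$ and $Q$ as maps $V^r\to A^r$. Property 4 gives a map $g:V^r\to A^r$ that is common on all pairs of tuples.

Let $f(v)$ be the first coordinate of $g(v,\dots,v)$. The pairs formed by $(v_1,\dots,v_r)$ and $(v_i,\dots,v_i)$ show that $g(v_1,\dots,v_r)=(f(v_1),\dots,f(v_r))$. So $f$ is common on the variables of every constraint, and hence satisfies $B\wedge H\wedge e$. $\Box$

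### 3.3 Biases without a mixed chain

Let $\mathcal F$ be the finite set of idempotent binary polymorphisms. It contains the projections $x$ and $y$. Write $f\leadsto g$ if $f=d(x,x,y)$ and $g=d(x,y,y)$ for some ternary polymorphism $d$. Write $f\to g$ if $d$ can be chosen $\Gamma$-tolerant or $\Delta$-tolerant. A mixed chain is thus a directed $\to$-walk from $x$ to $y$. The next proof adapts an argument of [Kazda *et al.*, 2018].

**Property 5** *If $x$ and $y$ are connected in $(\mathcal F,\to)$ when directions are ignored, then there is a mixed chain.*

**Proof:** We use two rules.

(i) If $d$ is idempotent and tolerant, $f,h\in\mathcal F$ and $g\leadsto g'$, then $d(f,g,h)\to d(f,g',h)$. A witness is $d(f(x,z),c(x,y,z),h(x,z))$, where $c$ witnesses $g\leadsto g'$.

(ii) For $f,g\in\mathcal F$ we have $f\leadsto g(f,y)$, with witness $g(f(x,z),f(y,z))$. In particular $f\leadsto y$.

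Let $x=f_0,\dots,f_m=y$ be a path whose $j$-th step, forward or backward, is witnessed by the tolerant operation $d_j$. Choose $h$ reachable from $x$ and lying in a terminal strong component of $\to$. Put $h_j=f_j(h,y)$, so that $h_0=h$ and $h_m=y$. By (i) and (ii), consecutive $h_j$ are joined by an arc in one direction or the other.

We show by induction that all $h_j$ are reachable from $h$. Only backward arcs need attention. So let $g'\to g$, where $g'=h_j$, and $g=h_{j-1}$ is reachable from $h$. Then $g$ reaches $h$, and $h\leadsto g'$ by (ii). So there is a $\leadsto$-walk from $g$ to $g'$, and also $g'\leadsto g$.

By (i), the elements $d_i(g,g,g')$ and $d_i(g,g',g')$ reach each other along $\to$, for every $i$. Hence all $f_i(g,g')$ lie in one strong component. These include $g$ and $g'$. $\Box$

**Theorem 2** *A bias without a mixed chain encodes connectivity.*

**Proof:** Replace each edge $uv$ of $G$ by a new vertex $w$ and two arcs, from $u$ to $w$ and from $v$ to $w$. We arrange variables in tables indexed by elements of $A$.

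- There is a unary table of distinct variables $z(a)$.
- Each vertex $v$ has a binary table. We put $\sigma(a,b)=z(a)$ and $\tau(a,b)=z(b)$. For the other vertices, $v(a,a)=z(a)$ and the remaining entries are fresh.
- Each arc $g$ from $u$ to $w$ has a ternary table, with $g(a,a,b)=u(a,b)$ and $g(a,b,b)=w(a,b)$. The remaining entries are fresh.

For every table $f$ and every $R\in\Gamma\cup\Delta\cup\Sigma$, take the constraints $R(f(t_1,\dots,t_j))$ for all $t_1,\dots,t_j\in R$, where $j$ is the arity of $f$. They say that $f$ preserves $R$. Put them into every $H_\alpha$, every $e_\beta$, or $B_G$, according to the language that contains $R$.

For both arcs $g$ of each edge in $\alpha$, add to $H_\alpha$ the constraints that make $g$ $\Gamma$-tolerant. These are $R(g(s,u,t))$ for $R\in\Gamma$, $s,t\in R$ and arbitrary $u$. Similarly, let $e_\beta$ say that the arcs of the edges in $\beta$ are $\Delta$-tolerant.

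Suppose that there is a model. It makes $z$ a unary polymorphism. After composing the model with the inverse of $z$, all tables are idempotent polymorphisms. The two ends of an edge in $\alpha\cup\beta$ then have a common successor in $(\mathcal F,\to)$. Since $\sigma=x$ and $\tau=y$, Property 5 shows that $\alpha\cup\beta$ does not connect them.

Conversely, suppose that $\alpha\cup\beta$ does not connect $\sigma$ to $\tau$. Assign $x$ to the component of $\sigma$, and $y$ to the other vertices of $G$. Assign $x$ to a new vertex if both its neighbours have $x$, and $y$ otherwise. The ends of an arc are now $(x,x)$, $(x,y)$ or $(y,y)$. Assign to the arc the first, second or third projection, respectively. The first and third projections are tolerant for every language. The second occurs only on edges outside $\alpha\cup\beta$. So this is a model. $\Box$

### 3.4 Relation to learning from interpretations

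The reductions of [De Raedt, 1997] keep the alphabet fixed. To go down the hierarchy we allow new attributes.

**Definition 5** *(propositionalization) A propositionalization with $M(n)$ attributes gives, for every $B$ over $n$ variables, a map $\rho$ from the examples over these variables to $\{0,1\}^{M(n)}$. For each hypothesis $H$ over these variables there must be a monomial that is true in $\rho(e)$ exactly when $H$ covers $e$.*

**Theorem 3** *For every bias, the following statements are equivalent, and it is decidable whether they hold.*

1. *There is a mixed chain.*
2. *The width is bounded.*
3. *There is a propositionalization with polynomially many attributes.*
4. *The bias does not encode connectivity.*

*If they fail, then $2^{\Omega(n)}$ attributes are needed, even when monomials are replaced by arbitrary linear threshold functions.*

**Proof:** Theorem 1 gives 1 ⇒ 2, and Theorem 2 gives 4 ⇒ 1. Statement 1 is reachability in a computable finite graph.

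For 2 ⇒ 3, let the width be at most $k$. Take an attribute $[X,R]$ for each set $X$ of at most $k$ variables and each $R\subseteq A^X$. It is true of $e$ if some model of $B\wedge e$ restricts to a member of $R$. There are $O(n^k)$ such attributes. Let $P_X$ be the projection onto $X$ of the models of $B\wedge H$. Then $H$ covers $e$ exactly when the monomial $\bigwedge_X[X,P_X]$ is true of $e$.

It remains to derive the exponential bound from an encoding of connectivity, which also gives 3 ⇒ 4. Let $G$ have vertices $(j,b)$ for $0\le j\le N$ and $b\in\{0,1\}$. Join $(j-1,b)$ to $(j,b)$ by an edge, and to $(j,1-b)$ by a path of two edges through a new vertex.

For $w,z\in\{0,1\}^N$, define $\alpha(w)$ and $\beta(z)$ as follows. The direct edges of layer $j$ are in $\alpha$ if $w_j=0$, and in $\beta$ if $z_j=0$. The first edge of each path in layer $j$ is in $\alpha$ if $w_j=1$, and the second is in $\beta$ if $z_j=1$. Then $(0,0)$ is connected to $(N,1)$ exactly when $\sum_jw_jz_j$ is odd.

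So the coverage relation on $O(N)$ variables contains a Hadamard matrix of order $2^N$. Every real matrix with that sign pattern has rank at least $2^{N/2}$ [Forster, 2002]. Threshold functions over $M$ attributes give such a matrix of rank at most $M+1$. $\Box$

## 4 Computational learning theory

### 4.1 PAC-learning: definition

**Definition 6** *A bias is PAC-learnable if some algorithm behaves as follows. It is given $n$ variables, a background theory $B$, and $\epsilon,\delta>0$. It draws examples from an unknown distribution, labelled by an unknown hypothesis. In time polynomial in $n$, $1/\epsilon$ and $1/\delta$, it outputs a polynomial-time classifier whose error is at most $\epsilon$ with probability at least $1-\delta$.*

No size parameters are needed, since a theory has only $O(n^r)$ distinct constraints.

Unlike [De Raedt, 1997], we do not require the classifier to be a $\Gamma$-theory. That requirement already excludes 1-CNF under entailment, unless NP = RP: the reduction in his Theorem 8 still works when the hypothesis is a satisfying assignment. With Definition 6, a negative result cannot be blamed on the choice of representation.

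A bias has ***tractable coverage*** if the satisfiability of $B\wedge H\wedge e$ is decidable in polynomial time.

### 4.2 PAC-learning and logic

We can now state the main result.

**Theorem 4** *(dichotomy)*

1. *A bias with tractable coverage and a mixed chain is PAC-learnable.*
2. *If a bias without a mixed chain is PAC-learnable, then Boolean formulae are PAC-learnable in polynomial time.*

By [Kearns and Valiant, 1994], the conclusion of 2 would give randomized polynomial-time algorithms for inverting RSA and for factoring Blum integers. If either problem is hard, then a bias with tractable coverage is PAC-learnable exactly when the statements of Theorem 3 hold.

**Proof:** 1) We first compute the attributes $[X,R]$. For this we must decide whether $B\wedge e$ has a model that extends a given $u\in A^X$. Add a table $z$ of fresh variables, with constraints saying that it is a unary polymorphism. Replace each $v\in X$ by $z(u(v))$. Unary polymorphisms of the core are invertible, so the new theory is satisfiable exactly when the required model exists. This is one coverage test.

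Now run the elimination algorithm of [Valiant, 1984]: output the conjunction of all attributes that are true of every covered example in the sample. It is consistent with the sample, because the target is itself a conjunction of attributes. There are $2^{O(n^k)}$ such conjunctions, so $O((n^k+\log(1/\delta))/\epsilon)$ examples suffice.

2) Let $\phi$ be an unknown formula over $N$ variables, with at most $m$ leaves and with negations only at the leaves. Let $G$ be a complete graph with two vertices $(\lambda,j,0)$ and $(\lambda,j,1)$ for each literal $\lambda$ and each $j\le m$. It has $m+2$ further vertices, which include $\sigma$ and $\tau$. For an input $z$, let $\beta(z)$ join $(\lambda,j,0)$ to $(\lambda,j,1)$ whenever $\lambda$ is true in $z$.

Draw $\phi$ on the further vertices as a series-parallel network from $\sigma$ to $\tau$, with conjunctions in series and disjunctions in parallel. If its $j$-th leaf is the literal $\lambda$ and lies between $u$ and $v$, let $\alpha(\phi)$ join $u$ to $(\lambda,j,0)$ and $v$ to $(\lambda,j,1)$.

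By Theorem 2, $H_{\alpha(\phi)}$ covers $e_{\beta(z)}$ exactly when $\phi(z)=0$. Neither $B_G$ nor $e_{\beta(z)}$ depends on $\phi$. So we can translate the examples, run the learner, and translate its classifier back. $\Box$

**Corollary 1** *Let a bias consist of typed clause shapes, and fix a bound on the arity of predicates. Theorem 4 remains true when theories are sets of function-free, equality-free first order clauses of these shapes. Examples may contain up to $m$ Skolem constants. Time is then polynomial in $m$ and in the size of the alphabet.*

**Proof:** Rename the Skolem constants into one fixed list. Ground all theories over the constants of the alphabet and this list, adding a constant if there is none. By Herbrand's theorem, coverage is unchanged. Grounding preserves shapes, and it takes polynomial time because each clause has boundedly many variables. This gives part 1.

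For part 2, propositional clauses are first order clauses, so we only need the theories of Theorem 2 to be well typed. Each of their constraints applies a table to tuples of which the first and the last lie in $R$. So the first and last indices of each entry that occurs have the type that $R$ requires at that position. The identifications among table entries respect this type. $\Box$

For untyped clauses the boundary can be written out. Call a clause *positive* or *negative* if all its literals are. If one of these two kinds is absent from all three languages, every example is covered, and there is nothing to learn.

**Corollary 2** *Let $\Lambda=\Gamma\cup\Delta\cup\Sigma$ consist of untyped clause shapes, including a positive and a negative one. There is a mixed chain if and only if some $\Theta\in\{\Gamma,\Delta\}$ is empty or, possibly after exchanging all signs, one of the following holds.*

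*(a) All shapes in $\Lambda$ have at most two literals, and $\Theta$ has only unit clauses.*

*(b) $\Lambda$ is Horn, and $\Theta$ has only negative clauses.*

*(c) $\Lambda$ has only negative clauses, facts $p\leftarrow$ and implications $p\leftarrow q$, and $\Theta$ has no implications.*

**Proof:** Here $A=\{0,1\}$. The following chains are $\Theta$-tolerant:

- for empty $\Theta$, the second projection;
- for (a), the majority operation;
- for (b), $x\wedge y$ followed by $y\wedge z$;
- for (c), $x\wedge(y\vee z)$ followed by $z\wedge(x\vee y)$.

Conversely, let $d$ be the first member of a mixed chain for which $d(x,y,y)$ is not $x$. Say that $d$ is $\Theta$-tolerant, with $\Theta\neq\emptyset$. Then $d(001)=0$ and $d(110)=1$. After exchanging signs if necessary, $d(100)=0$.

We describe a test by listing triples for the positive atoms of a clause and, after a semicolon, for its negative atoms. Triples may be repeated to fit longer clauses. Suppose that $d$ maps the triples to an assignment falsifying the clause. If the first and third positions satisfy the clause, the shape is not in $\Theta$. If all three do, it is not in $\Lambda$.

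The tests $(100;110)$ and $(100,001;)$ show that $\Theta$ has only negative clauses and facts. A negative clause in $\Theta$ forces $d(010)=0$, and a fact forces $d(101)=1$. So at least one of these two equations holds. Accordingly, $(100,010;110)$ or $(100,001;101)$ excludes from $\Lambda$ every shape with at least two positive literals and a negative one.

Suppose that $\Lambda$ is Horn. If $\Theta$ has no facts, (b) holds. Otherwise $d(101)=1$, and $(100;101,110)$ gives (c).

If $\Lambda$ is not Horn, it has a positive clause of length at least two, and $(100,011;)$ forces $d(011)=1$. The conclusions drawn before the Horn case therefore also hold with the signs exchanged. So $\Theta$ has only units, and the only possible shape with both signs is the implication.

If (a) fails, we may now assume by symmetry that $\Lambda$ has a positive clause of length at least three. Then $(100,010,001;)$ forces $d(010)=1$, and hence $d(101)=1$. The test $(;010,101)$ excludes negative clauses of length at least two. This is (c) with the signs exchanged. $\Box$

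Some instances follow. Coverage is tractable in every row, and the negative entries assume that Boolean formulae are hard to learn.

| Hypotheses | Examples | Background | PAC-learnable |
|---|---|---|---|
| Horn 3-CNF | interpretations | none | yes [Valiant, 1984] |
| Horn 3-CNF | clauses (entailment) | none | no |
| 2-CNF | clauses (entailment) | 2-CNF | yes |
| 1-CNF | clauses (entailment) | Horn 3-CNF | no |
| 1-CNF | 2-CNF theories | 2-CNF | yes |
| 2-CNF | 2-CNF theories | none | no |
| negative $k$-CNF | Horn $k$-CNF theories | Horn $k$-CNF | yes |

Thus incomplete examples, background knowledge, and theories as examples can each destroy learnability while reasoning remains easy.

## 5 Related work

The settings and the reductions between them are those of [De Raedt, 1997], who credits coverage by satisfiability to [Wrobel and Džeroski, 1995]. Learnability results in inductive logic programming concern particular classes; see [Cohen and Page, 1995] for an overview. Horn theories have been learned with queries in several settings [Frazier and Pitt, 1993; Khardon, 1999], and partial assignments are studied by [Khardon and Roth, 1999]. We know of no earlier classification of learning from satisfiability.

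Secondly, polymorphisms have been used to classify the learnability of quantified formulae and conjunctive queries [Dalmau, 1999; Idziak *et al.*, 2010; Chen and Valeriote, 2019]. A recent account of the Boolean classifications is [ten Cate, 2026]. In that line of work there is one language, and examples are total assignments to a fixed set of variables. The boundary is also different. For instance, linear equations over $GF(2)$ are learnable there. Under entailment, equations in three variables have no mixed chain, because their only tolerant idempotent polymorphisms are the first and third projections.

Finally, the algebraic tools come from the theory of absorption. If all operations of a mixed chain are of one kind, it is a Jónsson absorption chain, and Theorem 1 is essentially the theorem of [Barto and Bulín, 2017]. For entailment without background knowledge, bounded width is the near-unanimity condition of [Baker and Pixley, 1975] and [Barto, 2013].

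Several ingredients of the proofs have known sources. Properties 1 and 2 and Step 1 of Property 3 correspond to Lemmas 3.1, 3.4 and 3.5 of Barto and Bulín. For ordinary absorption, Property 3 is Proposition 4.4 of [Kozik, 2016] and goes back to [Barto *et al.*, 2012]; see also [Brady, 2022]. Its proof above follows their method of propagating subsets along trees. The counting of pairs of sets along a path comes from [Barto, 2013; Zhuk, 2014]. Theorem 2 is similar in spirit to the logspace-hardness result of [Larose and Tesson, 2009].

The new ingredients are the mixed chain, claim (†), and the resulting two-sided Property 4, in which neither $P$ nor $Q$ needs to be absorbing.

## 6 Conclusions

For finite languages, the three questions of the introduction now have answers. Assume that coverage is tractable and that Boolean formulae are hard to learn. Firstly, the learnable biases are exactly those of bounded interpolation width, and the elimination algorithm learns all of them. Secondly, a finite test locates the point at which richer examples or background knowledge make learning hard. Thirdly, every learnable task in these settings becomes an attribute-value task once deduction has been used to compute the attributes.

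The test also gives guidance for choosing a problem-setting. Definition 3 is symmetric in $\Gamma$ and $\Delta$, so expressive examples cost as much as expressive hypotheses. It depends on $\Sigma$ only through $\Gamma\cup\Delta\cup\Sigma$, so background knowledge written in the languages of hypotheses and examples never harms learnability.

Some questions remain. The general bound on the width is very large, and we have not tried to optimize it. Clauses of unbounded length and function symbols lie outside the classification. Membership queries are not considered either, and it would be interesting to find the corresponding boundary when they are available.
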